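\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Xb}{\bar{X}}
\newcommand{\Yb}{\bar{Y}}
\newcommand{\Nb}{\bar{N}}
\newcommand{\Uh}{\hat{U}}
\newcommand{\Oh}{\hat{O}}
\newcommand{\Sh}{\hat{\Sigma}}
\newcommand{\un}{\mathrm{unadj}}
\newcommand{\au}{\mathrm{aug}}
\newcommand{\nn}[1]{\|#1\|_n}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}

\title{Balancing Weights and Augmentation for Time-to-Event Endpoints:
A Short Proof of Equivalence with a Finite-Sample Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

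\begin{document}
\maketitle

\begin{abstract}
In a randomized trial with a time-to-event endpoint, baseline covariates can
be brought into the log-rank test and the marginal hazard ratio either by
augmenting the score or by reweighting the arms. Zhang, Chen, Du and Wang
(2026) proved that the two adjustments agree to first order whenever the
weights are balancing-regular. We give a shorter, elementary proof. The error
made by linearizing the weighted score is exactly an average of products of
two factors, and one sum-of-squares inequality for nested risk sets controls
both. This bounds the gap between the weighted and augmented log-rank scores
in each data set, with absolute constants and no assumption on the outcomes.
The result for the Cox root then follows from the mean-value theorem. No
uniform law of large numbers or lower bound on the risk sets is needed. We
also verify by a single argument that stable balancing weights, entropy
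balancing and inverse probability weights are balancing-regular, using only
two moments of the covariates.
\end{abstract}

\noindent\textbf{Keywords:} Balancing weights; Covariate adjustment; Hardy's
inequality; Log-rank test; Marginal hazard ratio

\section{Introduction}

Prognostic baseline covariates can make the analysis of a randomized trial
more precise. For a time-to-event endpoint, one would like to obtain this
precision for the log-rank test and the marginal hazard ratio (HR) while
leaving their targets as they are.

\emph{Augmentation} does so by subtracting a linear function of the covariate
imbalance from the score \citep{lu2008}. In the version of \citet{ye2024}, the
coefficients are within-arm regression slopes of subject-level derived
outcomes.

\emph{Weighting} removes the imbalance first and then runs the usual analysis.
Common choices are stable balancing weights \citep[SBW;][]{zubizarreta2015},
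entropy balancing \citep[EB;][]{hainmueller2012} and inverse probability
weighting (IPW). The link between calibrated weights and regression is
classical in survey sampling \citep{deville1992,lumley2011}.
\citet{zhang2026} established it for the log-rank score and the marginal Cox
root, extending a result for IPW and the marginal HR that they attribute to
Shao and coauthors. They defined a class of \emph{balancing-regular} weights
and proved that every member reproduces augmentation up to $o_p(n^{-1/2})$
(their Theorems 4 and 5). In related work, \citet{irish2026} treat SBW for
Hadamard differentiable estimands by the functional delta method, with
independent assignments and bounded covariates.

The proof of \citet{zhang2026} bounds the risk sets from below by the
Glivenko--Cantelli theorem and linearizes the weighted risk-set ratio
uniformly in time. It repeats this uniformly in the Cox parameter, bounds the
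derived outcomes, the slopes and their derivatives, and finally shows that the
slopes may be frozen at the unadjusted estimate.

Here we prove both theorems from two short lemmas about vectors in
$\mathbb R^n$. The idea is to write the weighted score and its linearization
in terms of the same operator, which subtracts from each subject's value the
mean over that subject's risk set. The two expressions then differ in a single
coefficient, and the operator is a contraction however small the risk sets
become. The contraction property is a known form of Hardy's inequality; see
\citet{brown1965} for sequences, and \citet{ritov1988}, \citet{efron1990} and
\citet{klaassen2020} for its role in survival analysis. It is also known that
the derivative of the Cox score in a case weight is the score residual
\citep{cain1984,reid1985}, and deterministic error bounds for linearized
estimators have been given by \citet{kuchibhotla2018} and
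\citet{giordano2019}. Our contribution is to combine the contraction with an
exact remainder formula, so that the equivalence becomes a finite-sample
inequality.

Section~\ref{sec:background} fixes notation and recalls augmentation.
Section~\ref{sec:balancing} states the results, Section~\ref{sec:practical}
draws two consequences, and Section~\ref{sec:discussion} discusses their
scope. Complete proofs are in the Supplementary Material that follows.

\section{Background: Augmented Survival Scores}\label{sec:background}

\subsection{Trial setup and notation}

Subject $i=1,\dots,n$ has treatment $A_i\in\{0,1\}$, baseline covariate vector
$X_i$, observed time $T_i$ and event indicator $\delta_i$. Ties are allowed.
Put $Y_i(t)=\mathbf 1\{T_i\ge t\}$ and $N_i(t)=\delta_i\mathbf 1\{T_i\le t\}$,
and let $[0,\tau]$ be the analysis window. For a value $\vartheta$ of the log
HR, write
\[
\Yb_j(t)=\frac1n\sum_{i:A_i=j}Y_i(t),\qquad
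\Nb(t)=\frac1n\sum_{i=1}^nN_i(t),\qquad
D_\vartheta(t)=e^\vartheta\Yb_1(t)+\Yb_0(t).
\]
Arm $j$ has size $n_j$, covariate mean $\Xb_j$ and covariance matrix
$\Sh_j=n_j^{-1}\sum_{i:A_i=j}(X_i-\Xb_j)(X_i-\Xb_j)^\top$. The pooled mean is
$\Xb$. The definitions of augmentation and of balancing regularity both
presuppose that $\Sh_0$ and $\Sh_1$ are invertible, and we work on that event.
Its probability tends to one under Condition~\ref{cond:design} below.

For $f\in\mathbb R^n$, let $\Pn f=n^{-1}\sum_if_i$ and
$\nn f=(\Pn f^2)^{1/2}$. Products, absolute values and inequalities of such
vectors are taken componentwise.

\subsection{Augmentation: the log-rank and Cox scores}

The unadjusted Cox score is
\[
\Uh_\un(\vartheta)=\frac1n\sum_{i=1}^n\int_0^\tau
\Big\{A_i-\frac{e^\vartheta\Yb_1(t)}{D_\vartheta(t)}\Big\}\,dN_i(t),
\]
and its root is $\hat\theta_\un$. For a subject in arm $j$, \citet{ye2024}
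define the derived outcome\footnote{Section 3.5 of \citet{zhang2026} prints
$e^{\vartheta}$ in place of $e^{j\vartheta}$. Their proofs use
$e^{j\vartheta}$, as here.}
\[
\Oh_{ij}(\vartheta)=\int_0^\tau
\frac{\{e^\vartheta\Yb_1(t)\}^{1-j}\{\Yb_0(t)\}^j}{D_\vartheta(t)}
\Big\{dN_i(t)-Y_i(t)\frac{e^{j\vartheta}\,d\Nb(t)}{D_\vartheta(t)}\Big\}.
\]
Its signed version
$\psi_i(\vartheta)=A_i\Oh_{i1}(\vartheta)-(1-A_i)\Oh_{i0}(\vartheta)$ is the
score residual,
\begin{equation}\label{eq:psi}
\psi_i(\vartheta)=\int_0^\tau
\Big\{A_i-\frac{e^\vartheta\Yb_1(t)}{D_\vartheta(t)}\Big\}
\Big\{dN_i(t)-Y_i(t)\frac{e^{\vartheta A_i}\,d\Nb(t)}{D_\vartheta(t)}\Big\}.
\end{equation}
The within-arm slopes and the augmentation term are
\begin{align*}
\hat\beta_j(\vartheta)
&=\Sh_j^{-1}\frac1{n_j}\sum_{i:A_i=j}(X_i-\Xb_j)\Oh_{ij}(\vartheta),\\
\hat a(\vartheta)
&=\frac{n_1}n(\Xb_1-\Xb)^\top\hat\beta_1(\vartheta)
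 -\frac{n_0}n(\Xb_0-\Xb)^\top\hat\beta_0(\vartheta).
\end{align*}
The augmented log-rank score is $\Uh_\au=\Uh_\un(0)-\hat a(0)$. The augmented
Cox root $\hat\theta_\au$ solves $\Uh_\un(\vartheta)=\hat a(\hat\theta_\un)$.

\section{Balancing Weights and Their Equivalence to Augmentation}
\label{sec:balancing}

\subsection{Calibration and propensity weights}

In arm $j$, SBW minimizes $\sum_{i:A_i=j}(h_i-1)^2$ and EB minimizes
$\sum_{i:A_i=j}h_i\log h_i$, in both cases subject to
\begin{equation}\label{eq:constraints}
\frac1{n_j}\sum_{i:A_i=j}h_i=1,\qquad
\frac1{n_j}\sum_{i:A_i=j}h_iX_i=\Xb,\qquad h_i\ge0.
\end{equation}
With allocation rate $\pi$, stabilized IPW uses
\[
h_i=A_i\frac{\pi}{\hat e_i}+(1-A_i)\frac{1-\pi}{1-\hat e_i},\qquad
\hat e_i=\expit\{\logit(\pi)+(X_i-\Xb)^\top\hat\gamma\},
\]
where $\hat\gamma$ solves $\sum_i(A_i-\hat e_i)(X_i-\Xb)=0$.

\subsection{Weighted scores}

For any weights $h_i\ge0$, let
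$\Yb_j^{(h)}(t)=n^{-1}\sum_{i:A_i=j}h_iY_i(t)$. The weighted Cox score
\citep{binder1992} is
\[
\Uh_h(\vartheta)=\frac1n\sum_{i=1}^nh_i\int_0^\tau
\{A_i-R^{(h)}_\vartheta(t)\}\,dN_i(t),\qquad
R^{(h)}_\vartheta(t)=
\frac{e^\vartheta\Yb_1^{(h)}(t)}{e^\vartheta\Yb_1^{(h)}(t)+\Yb_0^{(h)}(t)},
\]
with $0/0=0$. The weighted log-rank score is $\Uh_h(0)$, and $\hat\theta_h$
denotes a root of $\Uh_h$.

\subsection{Balancing-regular weights}

Any weight vector can be written as
\begin{equation}\label{eq:decomp}
h=1+\xi,\qquad \xi=\ell+\rho,\qquad
\ell_i=(X_i-\Xb_j)^\top\Sh_j^{-1}(\Xb-\Xb_j)\quad\text{when }A_i=j.
\end{equation}

\begin{definition}[\citealp{zhang2026}]\label{def:regular}
Nonnegative weights are \emph{balancing-regular} if $\nn\xi=O_p(n^{-1/2})$ and
$\nn\rho=o_p(n^{-1/2})$.
\end{definition}

The original definition imposes these rates in each arm, which is equivalent.
The design matters only when the rates are checked for a particular scheme.
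For that purpose we use the following part of Condition 1 of
\citet{zhang2026}, with the usual sampling model made explicit. Simple
randomization is the case of one stratum.

\begin{condition}[Design and covariates]\label{cond:design}
The pairs $(X_i,Z_i)$ are independent and identically distributed, the stratum
$Z_i$ takes finitely many values, $\E\|X_i\|^2<\infty$, and
$\Sigma_X=\mathrm{Var}(X_i)$ is positive definite. Given $Z_1,\dots,Z_n$, the
assignments $(A_i)_{i\le n}$ are independent of $(X_i)_{i\le n}$. For a fixed
$\pi\in(0,1)$, the treated fraction in each stratum $z$ satisfies
$n_{z1}/n_z-\pi=O_p(n^{-1/2})$.
\end{condition}

\begin{proposition}[SBW, EB and IPW]\label{prop:examples}
Under Condition~\ref{cond:design}, the SBW, EB and IPW weights exist and are
unique with probability tending to one, and all three are balancing-regular.
For SBW, $\rho=0$ with probability tending to one.
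\end{proposition}

This is Proposition 3 of \citet{zhang2026} without its method-specific
assumptions. Their proofs assume inactive sign constraints for SBW,
feasibility, a fourth-moment bound and a regular multiplier for EB, and
bounded covariates and a regular local root for IPW.

\subsection{Equivalence for the log-rank score}

\begin{theorem}[Weighted and augmented log-rank scores]\label{thm:logrank}
For every data set and all nonnegative weights,
\begin{align}
\big|\Uh_h(0)-\Pn\{h\psi(0)\}\big|
=\big|\Uh_h(0)-\Uh_\un(0)-\Pn\{\xi\psi(0)\}\big|
&\le2\nn\xi^2,\label{eq:lr1}\\
\big|\Uh_h(0)-\Uh_\au\big|&\le2\nn\xi^2+2\nn\rho.\label{eq:lr2}
\end{align}
For balancing-regular weights, all three differences are therefore
$o_p(n^{-1/2})$.
\end{theorem}

The last sentence gives the three assertions of Theorem 4 of
\citet{zhang2026}. Their standing assumption that $\E Y_i(t)$ is bounded away
from zero on $[0,\tau]$ is not needed. The two terms in \eqref{eq:lr2} match
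the two parts of Definition~\ref{def:regular}. The first measures the
curvature of the score in the weights, and the second measures how far the
weights are from the linear tilt $1+\ell$.

\subsection{Extension to the marginal Cox root}

\begin{condition}[Cox regularity]\label{cond:cox}
There are a compact interval $\Theta_0$ and a constant $g_*>0$ for which the
following event has probability tending to one: the roots $\hat\theta_\un$,
$\hat\theta_\au$ and $\hat\theta_h$ lie in $\Theta_0$, and
$-\Uh_\un'(\vartheta)\ge g_*$ for all $\vartheta\in\Theta_0$.
\end{condition}

The Cox regularity conditions of \citet{zhang2026} imply
Condition~\ref{cond:cox}. They take $\Theta_0$ to be a compact interval
centered at the estimand $\theta_0$, impose the same information bound, and
assume that $\hat\theta_h,\hat\theta_\au\in\Theta_0$. They also assume
$n^{-1/2}$ rates for $\Uh_\un(\theta_0)$, $\hat\theta_\un-\theta_0$ and
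$\hat\theta_\au-\theta_0$. From these we need only that
$\hat\theta_\un\in\Theta_0$ with probability tending to one.

\begin{theorem}[Weighted and augmented Cox roots]\label{thm:cox}
Let $K=\max_{\vartheta\in\Theta_0}e^{|\vartheta|/2}$. For any nonnegative
weights, on the event in Condition~\ref{cond:cox},
\begin{equation}\label{eq:cox}
|\hat\theta_h-\hat\theta_\au|
\le\Big(\frac{2K^2}{g_*}+\frac{9K^2}{g_*^2}\Big)\nn\xi^2
+\frac{2K}{g_*}\nn\rho.
\end{equation}
Hence, under Condition~\ref{cond:cox},
$\hat\theta_h=\hat\theta_\au+o_p(n^{-1/2})$ for all balancing-regular weights.
Under Condition~\ref{cond:design} these include SBW, EB and IPW.
\end{theorem}

This contains Theorem 5 of \citet{zhang2026}. As in that theorem, proportional
hazards are not assumed.

\section{Practical Implications}\label{sec:practical}

The right side of \eqref{eq:lr2} depends only on the weights, covariates and
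assignments, so it can be computed before any outcome is seen. If both scores
are standardized by the same estimate $\hat\sigma$ of the standard deviation
of $\sqrt n\,\Uh_\au$, the two test statistics differ by at most
$2\sqrt n\,(\nn\xi^2+\nn\rho)/\hat\sigma$. For balancing-regular weights this
is $o_p(1)$ whenever $\hat\sigma$ has a positive limit.

For SBW the bounds also sharpen the rate. With probability tending to one we
have $\xi=\ell$, and
\begin{equation}\label{eq:ellnorm}
\nn\ell^2=\sum_{j=0}^1\frac{n_j}n(\Xb-\Xb_j)^\top\Sh_j^{-1}(\Xb-\Xb_j)
\end{equation}
is $O_p(n^{-1})$ under Condition~\ref{cond:design}. The SBW and augmented
log-rank scores therefore differ by $O_p(n^{-1})$, and so do the two Cox roots
under Condition~\ref{cond:cox}.

\section{Discussion}\label{sec:discussion}

The agreement between weighting and augmentation rests on the nesting of the
risk sets and on the size and shape of the weights. Probability is needed only
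to check Definition~\ref{def:regular} and Condition~\ref{cond:cox}. The
validity and efficiency of the augmented analysis are separate matters and
still require assumptions such as those of \citet{ye2024}. Whenever these give
a limit law on the $\sqrt n$ scale, Slutsky's theorem passes it to the
weighted analysis.

The bounds cover the worst case, and we have not optimized their constants.
The quadratic order in \eqref{eq:lr1} cannot be improved. Take two subjects, a
treated one who fails first and a control who fails later, with weights $1+s$
and $1-s$, where $|s|<1$. Then $\Uh_h(0)=(1-s^2)/4$ and $\Pn\{h\psi(0)\}=1/4$,
so the error is $\nn\xi^2/4$. This example needs no covariates, since
\eqref{eq:lr1} and its proof do not involve them.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{S\arabic{theorem}}
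\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\part*{Supplementary Material}

\section{Equivalence for the weighted log-rank test}\label{supp:logrank}

\paragraph{Roadmap.}
Step 1 bounds the risk-set centering operator. Step 2 uses it to linearize the
weighted score. Step 3 identifies the linear term with the augmentation. We
work at an arbitrary fixed $\vartheta$, so that nothing has to be repeated for
the Cox root, and we drop $\vartheta$ from the notation.

\medskip
Put $\kappa=e^{|\vartheta|/2}$ and $w_k=e^{\vartheta A_k}$. Define $n\times n$
matrices $H$ and $G$ by
\[
H_{ik}=\frac{w_kY_k(T_i)}{nD_\vartheta(T_i)},\qquad G=I-H.
\]
The denominator equals $\sum_kw_kY_k(T_i)$, which is positive because
$Y_i(T_i)=1$. Thus $(Hf)_i$ is the $w$-weighted mean of $f$ over the risk set
at $T_i$. In particular $H1=1$ and $G1=0$.

\subsection{Step 1 -- Risk-set centering}

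\begin{lemma}\label{lem:hardy}
For every $f\in\mathbb R^n$, $\nn{Gf}\le\kappa\nn f$ and
$\nn{Hf}\le2\kappa\nn f$.
\end{lemma}

This is the Hardy-type inequality mentioned in the Introduction. The
telescoping below is familiar from the updating of sums of squares
\citep{welford1962} and from the ``be the leader'' argument
\citep{kalai2005}.

\begin{proof}
Let $t_1<\dots<t_m$ be the distinct observed times, and set
\[
Q_l=\min_{c\in\mathbb R}\sum_{k:T_k\ge t_l}w_k(f_k-c)^2,\qquad Q_{m+1}=0.
\]
The minimizer is $c=(Hf)_i$ for any $i$ with $T_i=t_l$. At this $c$ the terms
with $T_k>t_l$ add up to at least $Q_{l+1}$, so
$Q_l\ge\sum_{i:T_i=t_l}w_i(Gf)_i^2+Q_{l+1}$. Summing over $l$ gives
\[
\sum_iw_i(Gf)_i^2\le Q_1\le\sum_iw_if_i^2.
\]
The first claim follows because $\max_iw_i/\min_iw_i\le\kappa^2$. The second
follows from $Hf=f-Gf$ and $\kappa\ge1$.
\end{proof}

\subsection{Step 2 -- Linearization with an exact remainder}

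Let $d_i=N_i(\tau)\in\{0,1\}$ and $r^h_i=R^{(h)}_\vartheta(T_i)\in[0,1]$, and
write $r$ for $r^h$ when $h=1$. By definition, including the case $0/0$,
\begin{equation}\label{eq:basic}
\Uh_h=\Pn\{d\,h(A-r^h)\},\qquad H(hA)=r^h\,Hh,\qquad HA=r.
\end{equation}

\begin{lemma}\label{lem:linear}
For all $h=1+\xi\ge0$ and $f\in\mathbb R^n$,
\begin{align}
\nn{r^h-r}&\le2\kappa\nn\xi,\label{eq:ratio}\\
|\Pn(f\psi)|&\le2\kappa\nn f,\label{eq:psibound}\\
|\Uh_h-\Pn(h\psi)|&\le2\kappa^2\nn\xi^2.\label{eq:quadratic}
\end{align}
\end{lemma}

\begin{proof}
Substituting $h=1+\xi$ in $H(hA)=r^hHh$ gives
$r^h_i-r_i=\sum_kH_{ik}\xi_k(A_k-r^h_i)$. Hence $|r^h-r|\le H|\xi|$, and
Lemma~\ref{lem:hardy} gives \eqref{eq:ratio}.

Written as a sum, \eqref{eq:psi} is
$\psi_k=d_k(A_k-r_k)-\sum_id_iH_{ik}(A_k-r_i)$. Multiplying by $f_k$ and
averaging over $k$, we get
\begin{equation}\label{eq:linearform}
\Pn(f\psi)=\Pn\big[d\,\{G(fA)-r\,Gf\}\big].
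\end{equation}
So $|\Pn(f\psi)|\le\nn{G(fA)}+\nn{Gf}$, and Lemma~\ref{lem:hardy} gives
\eqref{eq:psibound}.

By the first two identities in \eqref{eq:basic}, the weighted score has the
same form:
\[
\Uh_h=\Pn\big[d\,\{G(hA)-r^h\,Gh\}\big].
\]
Subtract \eqref{eq:linearform} with $f=h$. Since $Gh=G\xi$,
\[
\Uh_h-\Pn(h\psi)=-\Pn\big\{d\,(r^h-r)\,G\xi\big\}.
\]
By Cauchy--Schwarz, \eqref{eq:ratio} and Lemma~\ref{lem:hardy}, this is at
most $2\kappa\nn\xi\cdot\kappa\nn\xi$ in absolute value.
\end{proof}

\subsection{Step 3 -- Reduction to the augmented score}

This step is the usual identity between calibration and regression
\citep{deville1992}, used here as in \citet{zhang2026}.

\begin{proof}[Proof of Theorem~\ref{thm:logrank}]
Taking $h=1$ in \eqref{eq:quadratic} shows that $\Pn\psi=\Uh_\un$. By the
definitions of $\ell$ and $\hat\beta_j$,
\[
\frac1n\sum_{i:A_i=j}\ell_i\Oh_{ij}=\frac{n_j}n(\Xb-\Xb_j)^\top\hat\beta_j,
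\]
so $\Pn(\ell\psi)=-\hat a$. Since $h=1+\ell+\rho$, we have
$\Pn(h\psi)=\Uh_\un-\hat a+\Pn(\rho\psi)$. Now \eqref{eq:quadratic} and
\eqref{eq:psibound} yield
\begin{equation}\label{eq:bridge}
\big|\Uh_h(\vartheta)-\Uh_\un(\vartheta)+\hat a(\vartheta)\big|
\le2\kappa^2\nn\xi^2+2\kappa\nn\rho.
\end{equation}
At $\vartheta=0$ we have $\kappa=1$, and \eqref{eq:quadratic} and
\eqref{eq:bridge} become \eqref{eq:lr1} and \eqref{eq:lr2}. For
balancing-regular weights, $\nn\xi^2=O_p(n^{-1})$ and
$\nn\rho=o_p(n^{-1/2})$.
\end{proof}

\section{Equivalence for the marginal hazard ratio}\label{supp:cox}

Inequality \eqref{eq:bridge} holds for every data set and every $\vartheta$.
We may therefore apply it at $\hat\theta_\un$, where the augmentation is
evaluated, and we never need the slopes at any other point.

\begin{proof}[Proof of Theorem~\ref{thm:cox}]
Let $\Delta(\vartheta)=\Uh_h(\vartheta)-\Uh_\un(\vartheta)$. From
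\eqref{eq:basic} and $\partial_\vartheta r^h=r^h(1-r^h)$,
\begin{align*}
\Delta&=\Pn\big[d\,\{\xi(A-r^h)-(r^h-r)\}\big],\\
\Delta'&=-\Pn\big[d\,\{\xi\,r^h(1-r^h)+(r^h-r)(1-r^h-r)\}\big].
\end{align*}
Each is at most $\nn\xi+\nn{r^h-r}$ in absolute value. By \eqref{eq:ratio},
$|\Delta|\le3K\nn\xi$ and $|\Delta'|\le3K\nn\xi$ on $\Theta_0$.

The three roots satisfy
\[
\Uh_\un(\hat\theta_\un)=0,\qquad
\Uh_\un(\hat\theta_h)=-\Delta(\hat\theta_h),\qquad
\Uh_\un(\hat\theta_\au)=\hat a(\hat\theta_\un).
\]
As $-\Uh_\un'\ge g_*$ on $\Theta_0$, the mean-value theorem gives
$g_*|\hat\theta_h-\hat\theta_\un|\le|\Delta(\hat\theta_h)|\le3K\nn\xi$. In the
same way, and using \eqref{eq:bridge} at $\hat\theta_\un$ in the last line,
\begin{align*}
g_*|\hat\theta_h-\hat\theta_\au|
&\le|\Delta(\hat\theta_h)+\hat a(\hat\theta_\un)|\\
&\le|\Delta(\hat\theta_\un)+\hat a(\hat\theta_\un)|
   +3K\nn\xi\,|\hat\theta_h-\hat\theta_\un|\\
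&\le2K^2\nn\xi^2+2K\nn\rho+9K^2\nn\xi^2/g_*.
\end{align*}
This is \eqref{eq:cox}. The remaining claims follow from
Definition~\ref{def:regular} and Proposition~\ref{prop:examples}.
\end{proof}

\section{Balancing regularity of SBW, EB and IPW}\label{supp:examples}

The equivalence for general balancing-regular weights is now proved. It
remains to show that the three named schemes belong to this class.

\paragraph{Roadmap.}
Step 1 collects standard consequences of the design. Step 2 solves one
monotone estimating equation. Step 3 writes each scheme as an instance of it.

\subsection{Step 1 -- Covariate moments under the design}

\begin{lemma}\label{lem:design}
Let $\pi_1=\pi$ and $\pi_0=1-\pi$. Under Condition~\ref{cond:design}, for
$j=0,1$,
\[
\frac{n_j}n\xrightarrow{p}\pi_j,\qquad
\Sh_j\xrightarrow{p}\Sigma_X,\qquad
\Xb_j-\Xb=O_p(n^{-1/2}),\qquad
\max_i\|X_i\|=o_p(n^{1/2}).
\]
\end{lemma}

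\begin{proof}
For a real function $q$ with $\E q(X_i)^2<\infty$, put
$\mu(z)=\E\{q(X_i)\mid Z_i=z\}$ and $\varepsilon_i=q(X_i)-\mu(Z_i)$. Then
\[
\Pn\{(A-\pi)q(X)\}
=\sum_z\frac{n_z}n\Big(\frac{n_{z1}}{n_z}-\pi\Big)\mu(z)
+\Pn\{(A-\pi)\varepsilon\}.
\]
Given all strata and assignments, the $\varepsilon_i$ are independent with
mean zero, so the last term has second moment at most $\E q(X_i)^2/n$. The
left side is therefore $O_p(n^{-1/2})$. If $q(X_i)$ is only integrable, the
left side is still $o_p(1)$, because truncating $q$ at level $M$ changes it by
at most $\E[|q(X_i)|\mathbf 1\{|q(X_i)|>M\}]$ in $L^1$.

Apply this to $q=1$ and to the entries of $x$ and $xx^\top$. Together with the
law of large numbers for the pooled sample, this gives the first two claims.
It also gives the third, because
\begin{equation}\label{eq:imbalance}
\frac{n_1}n(\Xb_1-\Xb)=\frac{n_0}n(\Xb-\Xb_0)=\Pn\{(A-\pi)(X-\Xb)\}.
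\end{equation}
Finally, for each $c>0$,
\[
\Pr\big(\max_i\|X_i\|>c\sqrt n\big)
\le c^{-2}\,\E\big[\|X_1\|^2\mathbf 1\{\|X_1\|>c\sqrt n\}\big]\to0.\qedhere
\]
\end{proof}

\subsection{Step 2 -- A monotone estimating equation}

Treating several calibration distances through one link function is due to
\citet{deville1992}. The localization below is a standard convexity argument,
and the use of $\max_i\|X_i\|=o_p(n^{1/2})$ to avoid higher moments is
borrowed from empirical likelihood \citep{owen1990}. See \citet{lou2026} for a
related expansion of EB in randomized experiments, and \citet{irish2026} for
the inactivity of the sign constraints in SBW.

\begin{lemma}\label{lem:monotone}
Let $F:\mathbb R\to\mathbb R$ be continuous and strictly increasing, with
$F(0)=0$ and $F'(0)=1$. Let $v_1,\dots,v_n$ and $b$ be random vectors of fixed
dimension. Suppose that $S=\Pn(vv^\top)$ converges in probability to a
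positive definite matrix, $\max_i\|v_i\|=o_p(n^{1/2})$, and
$b=O_p(n^{-1/2})$. Then, with probability tending to one,
\begin{equation}\label{eq:ee}
\Pn\{F(v^\top\lambda)\,v\}=b
\end{equation}
has a unique solution $\hat\lambda$. Moreover
$\max_i|v_i^\top\hat\lambda|=o_p(1)$, and for every function $\phi$ that
vanishes and is differentiable at $0$,
\begin{equation}\label{eq:phi}
\nn{\phi(v^\top\hat\lambda)-\phi'(0)\,v^\top S^{-1}b}=o_p(n^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
Work on the event that the least eigenvalue $\sigma$ of $S$ is positive, and
put $s=2\|b\|/\sigma+n^{-1/2}=O_p(n^{-1/2})$. On the ball $\|\lambda\|\le s$
we have $|v_i^\top\lambda|\le u_n:=s\max_k\|v_k\|=o_p(1)$. Hence
\[
\eta_n:=\sup_{0<|u|\le u_n}|F(u)/u-1|=o_p(1).
\]
The map $\lambda\mapsto\Pn\{F(v^\top\lambda)v\}-b$ is the gradient of a
strictly convex function. If $\eta_n\le1/2$, its inner product with $\lambda$
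on the sphere $\|\lambda\|=s$ is at least $\sigma s^2/2-\|b\|s>0$. The minimum
of that function over the ball is then attained at an interior point
$\hat\lambda$, which is the unique solution of \eqref{eq:ee}.

By \eqref{eq:ee},
$\|S\hat\lambda-b\|\le\eta_ns\operatorname{tr}S=o_p(n^{-1/2})$, so
$\nn{v^\top\hat\lambda-v^\top S^{-1}b}=o_p(n^{-1/2})$. Since $u_n=o_p(1)$,
differentiability of $\phi$ at $0$ gives
\[
\nn{\phi(v^\top\hat\lambda)-\phi'(0)v^\top\hat\lambda}
\le o_p(1)\,\nn{v^\top\hat\lambda}=o_p(n^{-1/2}).
\]
The last two bounds imply \eqref{eq:phi}.
\end{proof}

\subsection{Step 3 -- The three weighting schemes}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
By \eqref{eq:ellnorm} and Lemma~\ref{lem:design}, $\nn\ell=O_p(n^{-1/2})$. The
rate for $\xi$ will therefore follow from the rate for $\rho$. In both cases
below, Lemma~\ref{lem:design} and the law of large numbers supply the
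hypotheses of Lemma~\ref{lem:monotone}.

\medskip\noindent\textbf{SBW and EB.}
Fix an arm $j$. Take $F(u)=u$ for SBW and $F(u)=e^u-1$ for EB, and let
\[
v_i=\mathbf 1\{A_i=j\}\begin{pmatrix}1\\X_i-\Xb_j\end{pmatrix},\qquad
b=\frac{n_j}n\begin{pmatrix}0\\\Xb-\Xb_j\end{pmatrix}.
\]
Then $S=(n_j/n)\operatorname{diag}(1,\Sh_j)$, and $v_i^\top S^{-1}b=\ell_i$ in
arm $j$. Put $h_i=1+F(v_i^\top\hat\lambda)$ in that arm. Equation
\eqref{eq:ee} says that $h$ meets the two equality constraints in
\eqref{eq:constraints}. With probability tending to one all $h_i$ are
positive, because $\max_i|v_i^\top\hat\lambda|=o_p(1)$.

The gradient of the objective at $h$ has entries $2(h_i-1)$ for SBW and
$1+\log h_i$ for EB. These are affine in $X_i$, so the gradient is orthogonal
to $\tilde h-h$ for every feasible $\tilde h$. By strict convexity, $h$ is the
unique minimizer. For SBW, $\hat\lambda=S^{-1}b$ and so $\rho=0$. For EB,
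\eqref{eq:phi} with $\phi=F$, applied in each arm, gives
$\nn\rho=o_p(n^{-1/2})$.

\medskip\noindent\textbf{IPW.}
The logistic score equation is \eqref{eq:ee} with
\[
v_i=X_i-\Xb,\qquad
F(u)=\frac{\expit\{\logit(\pi)+u\}-\pi}{\pi(1-\pi)},\qquad
b=\frac{\Pn\{(A-\pi)v\}}{\pi(1-\pi)}.
\]
Thus $\hat\gamma=\hat\lambda$, and $S\xrightarrow{p}\Sigma_X$. The weights are
positive. In arm $j$ they satisfy $\xi_i=\phi_j(v_i^\top\hat\lambda)$, where
$\phi_1(u)=(1-\pi)(e^{-u}-1)$ and $\phi_0(u)=\pi(e^u-1)$. Put
$B_j=\{n_j/(n\pi_j)\}S^{-1}$. By \eqref{eq:imbalance}, in arm $j$,
\begin{align*}
\phi_j'(0)\,v_i^\top S^{-1}b
&=(X_i-\Xb)^\top B_j(\Xb-\Xb_j)\\
&=\ell_i+(X_i-\Xb_j)^\top(B_j-\Sh_j^{-1})(\Xb-\Xb_j)
  -(\Xb-\Xb_j)^\top B_j(\Xb-\Xb_j).
\end{align*}
Both $B_j$ and $\Sh_j^{-1}$ converge in probability to $\Sigma_X^{-1}$, and
$\Xb-\Xb_j=O_p(n^{-1/2})$. The last two terms therefore have norm
$o_p(n^{-1/2})$, and \eqref{eq:phi} gives $\nn\rho=o_p(n^{-1/2})$.
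\end{proof}

\end{document}
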